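# Dimension-Free Coresets for Gaussian Density-Based Clustering and Its Predictive Partition Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for density-based clustering only has to reproduce the clusters, yet the usual guarantees pass through uniform approximation of the density. In high dimension, a weighted subset of $n$ points cannot in general approximate a Gaussian kernel density estimate to better than order $n^{-1/2}$. We prove that the clusters can be preserved at nearly the square of this rate. We consider exact level-set clusters for a Gaussian kernel with fixed bandwidth, with heights measured in units of the kernel's peak. Given any $N$ observations and $R$ reference points in any dimension, a polynomial-time halving scheme returns a weighted subset of at most $n+\log_2N$ observations. With high probability, it preserves persistent homology and all merge heights between reference points within $O(\log^3(NR)/n)$. The same bound holds, in Wasserstein distance, for the law of the merge heights generated by Dirichlet process predictive trajectories of length at least $n$ and concentration at most $N/n$. It follows that the Wasserstein–variation of information distance between predictive partition laws, integrated over the threshold, is $O(\log^4(NR)/n)$. No margin or separation condition is needed. This rate is optimal up to logarithms, even among coresets with freely placed points. For weighted subsets, the integration over thresholds cannot be removed.

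**Keywords:** cluster trees; coresets; density-based clustering; Dirichlet process; mean shift; partition laws.

## 1 Introduction

In density-based clustering, two points share a cluster when they can be joined by a path along which the density stays above a threshold (Hartigan, 1975). Varying the threshold produces the cluster tree. Uncertainty about the clusters is assessed by drawing many densities and clustering each one, using the bootstrap (Kim et al., 2016), a Bayesian density model (Buch et al., 2026), or predictive resampling (Bariletto and Walker, 2026; Li and Wade, 2026).

Flores (2025) proposed to reduce this cost with a coreset whose target is the law of the resulting partitions. The proposal rests on the premise that preserving clusters is a different task from preserving a density, and should be pursued directly. Its experiments support the premise. Its consistency theorem, however, concerns a regime in which both partition laws collapse to one deterministic partition, and there uniform subsampling already suffices. This leaves two questions. How large must a coreset be to preserve a partition law that has not collapsed? Can it be smaller than a coreset for the density?

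We answer both for the Gaussian kernel in unrestricted dimension. Up to logarithms, the worst-case errors attainable with a weighted subset of $n$ observations are as follows.

| Target | Error | Source |
|---|---|---|
| Density, uniformly | $n^{-1/2}$ | Phillips and Tai (2018, 2020) |
| Merge heights and persistent homology | at most $n^{-1}$ | Theorem 2 |
| Predictive partition law, integrated over thresholds | $n^{-1}$ | Theorems 3 and 4 |

The last row assumes trajectory length $L\ge n$ and concentration $\alpha\le N/n$. The fluctuations of a predictive density are at most of order $\min(N,L)^{-1/2}$. Reproducing the density at this resolution can require of order $\min(N,L)$ observations. For the partition law, the square root of this number suffices, up to logarithms.

The proof rests on two properties of the mean-shift map. First, logarithmically many iterations compress every relevant upper level set into a set of polylogarithmic metric entropy, whatever the dimension. Second, a mean-shift step computed from the full data can lower the coreset density only by the *square* of the gradient error. Connectivity is therefore decided on a small deterministic set, and the unavoidable error $n^{-1/2}$ elsewhere enters only through its square. A coupling built from Wright–Fisher diffusions then matches the predictive fluctuations on this set.

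Section 2 reviews earlier work and describes the construction. Section 3 states the guarantees, and Section 4 discusses their scope. The Supplementary Material, included below, contains all proofs.

## 2 Background and methodology

### 2.1 Coresets for kernel density estimates

Let $y_1,\ldots,y_N\in\mathbb R^d$ have empirical measure $\mu$. We rescale space so that the bandwidth is one and divide densities by the kernel's peak. Thus, for a probability measure $\nu$,
$$
f_\nu(x)=\int k(x,y)\,\nu(\mathrm dy),\qquad k(x,y)=e^{-|x-y|^2/2}.
$$
Each $f_\nu$ is $1$-Lipschitz with values in $(0,1]$. We write $f=f_\mu$.

The worst-case uniform error of the best $n$-point subset is $\min\{\sqrt d/n,\,n^{-1/2}\}$ up to logarithms (Phillips and Tai, 2018, 2020). Tai (2022) and Bozzai and Rothvoss (2023) sharpen the logarithmic factors in several regimes. Uniform bounds transfer to persistence diagrams (Phillips et al., 2015) and to merge heights (Eldridge et al., 2015). To our knowledge, this has been the best general guarantee for either object.

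Kernel thinning attains error nearly $1/n$, in any dimension, at any one point fixed in advance (Dwivedi and Mackey, 2022, 2024). This does not control connectivity, because a path may pass wherever the error happens to be largest.

Two earlier uses of mean shift (Fukunaga and Hostetler, 1975) are close to ours. Lee et al. (2021) use one step to recover a mode after random projection. Carlsson and Carlsson (2024) show that one step induces a homotopy equivalence between an upper level set and a subset of the convex hull of the data. Our argument uses the effect of repeated steps on covering numbers.

### 2.2 Predictive construction

We use the predictive model of Flores (2025). Fix $\alpha\ge0$ and a base probability measure $F$, which may be random or calibrated to the data, and set $A=\alpha+N$. A full-data trajectory consists of $L$ draws from the Pólya urn with initial measure $\alpha F+N\mu$ (Blackwell and MacQueen, 1973). Smoothing its empirical measure gives a random density $\widehat f_N$. We allow $L=\infty$, in which case the empirical measure is replaced by its limit, a draw from the Dirichlet process.

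Our coreset is a probability measure $\mu^\star$ supported on a subset of the data. Its urn starts from $\alpha F+N\mu^\star$ and yields $\widehat f_\star$. The coreset weights sum to $N$, so both urns have the same total mass. Flores (2025) instead relocates a uniform subsample with unit weights.

### 2.3 Partitions of a reference set

Fix reference points $x_1,\ldots,x_R$, with repetitions allowed. The *merge height* of two points under a density $g$ is
$$
m_g(x,x')=\sup_\gamma\min_{t\in[0,1]}g(\gamma(t)),
$$
where $\gamma$ ranges over continuous paths from $x$ to $x'$ in $\mathbb R^d$. Following Eldridge et al. (2015), we compare cluster trees by the merge distortion
$$
\mathsf D(g,g')=\max_{r,r'}\bigl|m_g(x_r,x_{r'})-m_{g'}(x_r,x_{r'})\bigr|.
$$

The partition $S_g(\tau)$ places distinct indices $r,r'$ in one block when $m_g(x_r,x_{r'})\ge\tau$. For Gaussian mixtures and $\tau>0$, upper level sets are compact and locally path connected. Hence $S_g(\tau)$ is the ideal level-set partition of Flores (2025), with singleton labels below the threshold.

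The variation of information is $\mathrm{VoI}(S,S')=2H(S\wedge S')-H(S)-H(S')$, where $H$ is the entropy of the block proportions and $S\wedge S'$ is the common refinement (Meilă, 2007). The objective of Flores (2025) at threshold $\tau$ is
$$
J_W(\tau)=\inf\ \mathbb E\,\mathrm{VoI}\bigl(S_{\widehat f_N}(\tau),S_{\widehat f_\star}(\tau)\bigr),
$$
with the infimum taken over couplings of the two partitions.

### 2.4 Constructing the coreset

Let $\Phi$ be a feature map with $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$, and let $e_i$ denote standard basis vectors.

> **Algorithm 1 (Balanced halving).**
>
> **Input:** data $y_{1:N}$ and target size $n$. **Output:** coreset $\mu^\star$.
>
> 1. Declare every observation active, with mass $1/N$.
> 2. While more than $n$ observations are active:
>    - If their number is odd, make one inactive, keeping its mass.
>    - Group the active observations into pairs $(a_i,b_i)$.
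>    - Run the Gram–Schmidt walk on $v_i=3^{-1/2}\bigl(\Phi(a_i)-\Phi(b_i),\,e_i\bigr)$ to obtain signs $\epsilon_i$.
>    - Keep $a_i$ if $\epsilon_i=1$ and $b_i$ otherwise. Double its mass and discard its partner.
> 3. Return the remaining observations with their masses.

The output has at most $n+\log_2N$ atoms. The walk needs only the Gram matrix of the $v_i$, so the algorithm uses polynomially many arithmetic operations and kernel evaluations. It does not use the reference set, the threshold, or $L$.

We do not claim the construction as new. It combines discrepancy-based halving (Phillips and Tai, 2020; Dwivedi and Mackey, 2024) with the walk of Bansal et al. (2019), as in Carrell et al. (2025). The appended coordinates $e_i$ come from Harshaw et al. (2024). Our contribution is the analysis of what it preserves.

## 3 Theoretical analysis

Write $\ell=\log(NR)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The upper bounds use the following conditions.

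**(A1) Fixed inputs.** The kernel is Gaussian with a fixed bandwidth, $N,R\ge2$, and $1\le n\le N$. The data and reference points are arbitrary, and are fixed before Algorithm 1 is run.

**(A2) Predictive regime.** The trajectory length and concentration satisfy $n\le L\le\infty$ and $0\le\alpha\le N/n$.

### 3.1 Compression by mean shift

The mean-shift map of the full data is $M(x)=x+\nabla\log f(x)$.

**Proposition 1 (Entropy of mean-shift iterates).** *Let $\lambda\ge1$ and $U=\{f\ge e^{-\lambda}\}$. For every integer $J\ge1$, the set $M^J(U)$ is a union of at most $\exp(1026\lambda J+2J^2)$ sets of diameter at most $16\sqrt\lambda\,2^{-J}$.*

Neither $d$ nor $N$ appears in this bound. The set $U$ itself can have entropy proportional to $d$, and $M$ need not be a contraction.

### 3.2 Preservation of the cluster tree

**Theorem 2 (Cluster-tree coresets).** *Under (A1), with probability at least $1-1/N$,*
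$$
\mathsf D(f_\mu,f_{\mu^\star})\le C\ell^3/n .
$$
*On the same event, the persistent homology modules of the upper level sets of $f_\mu$ and $f_{\mu^\star}$ are $C\ell^3/n$-interleaved in every degree.*

The reference set may be the entire dataset. Accuracy $\varepsilon$ for its cluster tree then costs $O(\varepsilon^{-1}\log^3N)$ points in every dimension, whereas uniform accuracy $\varepsilon$ for the density can cost of order $\varepsilon^{-2}$.

### 3.3 Preservation of predictive partition laws

**Theorem 3 (Predictive partition matching).** *Under (A1)–(A2), with probability at least $1-1/N$, the coreset admits a coupling of the two predictive densities such that*
$$
\mathbb E\,\mathsf D(\widehat f_N,\widehat f_\star)\le C\ell^3/n. \tag{3.1}
$$
*Consequently,*
$$
\int_0^1J_W(\tau)\,\mathrm d\tau\le\frac{C\ell^3\log R}{n}, \tag{3.2}
$$
*and, for all $\tau,\delta>0$,*
$$
J_W(\tau)\le2\,\mathbb E\Bigl[H\bigl(S_{\widehat f_N}(\tau+\delta)\bigr)-H\bigl(S_{\widehat f_N}(\tau-\delta)\bigr)\Bigr]+\frac{C\ell^3\log R}{n\delta}. \tag{3.3}
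$$
*The event does not depend on $L$, $\alpha$ or $F$.*

To interpret the rate, take $\alpha=0$. The variance of $\widehat f_N(x)$ is then of order $\operatorname{Var}_\mu k(x,\cdot)/\min(N,L)$. Where this kernel variance is bounded below, the error in (3.1) is negligible against the predictive standard deviation once $n\gg\ell^3\sqrt{\min(N,L)}$. Smaller fluctuations require proportionally larger $n$.

The bound (3.3) concerns a single threshold. Its first term involves only the full-data law, and measures the sensitivity of that law to the threshold.

### 3.4 Limits of data reduction

The next result allows arbitrary locations, weights and randomization.

**Theorem 4 (Optimality).** *Fix $\gamma>0$ and $\alpha\in[0,1]$. Let $n$ be sufficiently large in terms of $\gamma$, and let $N,L\ge n^{2+3\gamma}$. For each statement below there are a dataset of size $N$ and a reference set of size $O_\gamma(n^{1+\gamma})$ for which it holds whenever $\widehat f_\star$ is replaced by a random $f_\nu$ such that $\nu$ has at most $n$ atoms in expectation.*

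1. *In dimension one, $\int_0^1J_W(\tau)\,\mathrm d\tau\ge c/n$.*
2. *In a suitable dimension, $\int_{1/3}^{1/2}J_W(\tau)\,\mathrm d\tau\ge c_\gamma n^{-1-\gamma}$.*

The first statement shows that (3.2) is optimal up to logarithms. The second shows that the exponent cannot be improved by ignoring low thresholds. Both apply to affinely transformed subsamples, since a trajectory from a support of size $n'$ has at most $n'+\alpha(1+\log L)$ distinct points in expectation.

**Proposition 5 (What a subset cannot preserve).** *Let $y_i=e_i\in\mathbb R^N$, and let the reference set contain each $e_i$ twice. Take $\alpha=0$ and $L=N$. Every probability measure $\mu^\star$ on at most $n\le N/4$ observations satisfies*
$$
\|f_\mu-f_{\mu^\star}\|_\infty\ge\frac1{4\sqrt n},
\qquad
J_W\Bigl(e^{-1}+\frac{1-e^{-1}}N\Bigr)\ge\frac38\log2 .
$$

The first inequality is the simplex obstruction of Phillips and Tai (2018). It shows that Theorems 2 and 3 cannot follow from uniform approximation. The second shows that, for weighted subsets, the integral in (3.2) cannot be replaced by a supremum.

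## 4 Discussion

The results confirm the premise of Flores (2025) in a worst-case sense. In high dimension, preserving clusters and their predictive law can require quadratically fewer observations than preserving the density, up to logarithms. No optimization over partitions is needed to attain the optimal rate.

The guarantees concern ideal level sets at a fixed Gaussian bandwidth. They do not cover radius-neighborhood graphs or bandwidths calibrated separately on each trajectory. The error is additive in units of the kernel's peak, so it is informative only above heights of order $\ell^3/n$. Theorem 4 shows that some floor of order $1/n$ is unavoidable. We have not optimized constants or logarithms, and make no claim about performance at small support sizes. Other kernels, and the sharp logarithmic factor, remain open.

## Supplementary Material

### S1 Notation and quoted results

Let $\varphi(x)=\pi^{-d/4}e^{-|\cdot-x|^2/2}\in L^2(\mathbb R^d)$. Then $\langle\varphi(x),\varphi(y)\rangle=e^{-|x-y|^2/4}$, and $|\partial_u\varphi(x)|^2=1/2$ for unit vectors $u$. We take $\Phi=\varphi\otimes\varphi$ and write $\nu\Phi=\int\Phi\,\mathrm d\nu$.

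For $\nu$ supported on the data, $\Gamma_\nu$ is the covariance operator of $\Phi$ under $\nu$. It acts on $V=\operatorname{span}\{\Phi(y_i)\}$ and has trace at most one. Put $\Gamma=\Gamma_\mu$. We use $\|\cdot\|$ for the operator norm.

We quote four results.

**(F1) Gram–Schmidt walk** (Bansal et al., 2019). Given vectors $v_i$ of norm at most one, the walk returns signs satisfying $\mathbb E\exp\langle\theta,\sum_i\epsilon_iv_i\rangle\le e^{20|\theta|^2}$ for every $\theta$.

**(F2) Subgaussian matrix series.** Suppose $\mathbb Ee^{\langle a,\epsilon\rangle}\le e^{60|a|^2}$ for all $a$, and let $H_i$ be symmetric matrices of dimension at most $N$. With probability at least $1-2e^{-u^2}$,
$$
\Bigl\|\sum_i\epsilon_iH_i\Bigr\|\le C\bigl(\sqrt{\log 2N}+u\bigr)\Bigl\|\sum_iH_i^2\Bigr\|^{1/2}.
$$
This is the Gaussian series bound (Tropp, 2015, Chapter 4) combined with the tail form of Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

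**(F3) Matrix Freedman inequality** (Tropp, 2011). Let $X_j$ be a symmetric matrix martingale of dimension at most $N$, with $X_0=0$, increments of norm at most $b$, and predictable quadratic variation $Q_j$. Then
$$
\Pr\{\exists j:\ \|X_j\|\ge u,\ \|Q_j\|\le v\}\le2N\exp\Bigl(-\frac{u^2}{2v+2bu/3}\Bigr).
$$

**(F4) Wright–Fisher diffusion** (Ethier and Kurtz, 1986, Chapters 8 and 10). For $\theta\ge0$ and a probability vector $w$ with positive entries, there is a diffusion on the simplex with generator
$$
\tfrac12\sum_{i,j}p_i(\delta_{ij}-p_j)\partial_i\partial_j+\tfrac\theta2\sum_i(w_i-p_i)\partial_i .
$$
For $\theta>0$, the law $\mathrm{Dirichlet}(\theta w)$ is stationary.

### S2 Proof of Proposition 1

Let $q_x(\mathrm dy)=k(x,y)\mu(\mathrm dy)/f(x)$, whose mean is $M(x)$. Direct calculation gives
$$
\mathrm{KL}(q_x\|\mu)+\tfrac12\,\mathbb E_{q_x}|Y-x|^2=\log\frac1{f(x)}, \tag{S1}
$$
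$$
\mathrm{KL}(q_x\|q_z)+\mathrm{KL}(q_z\|q_x)=\langle x-z,\,M(x)-M(z)\rangle. \tag{S2}
$$
For $x\in U$, (S1) yields $\mathrm{KL}(q_x\|\mu)\le\lambda$ and $\mathbb E_{q_x}|Y-x|^2\le2\lambda$. In particular, $|\nabla\log f(x)|\le\sqrt{2\lambda}$.

For any $\nu$, Jensen's inequality gives
$$
\log f_\nu(x+u)\ge\log f_\nu(x)+\langle\nabla\log f_\nu(x),u\rangle-|u|^2/2. \tag{S3}
$$
Hence $f\ge f(x)$ on the segment from $x$ to $M(x)$, and $M(U)\subseteq U$.

Put $D_i=8\sqrt\lambda\,2^{-i}$. The following claim combines Maurey's empirical method with a change of measure of Fano type.

*Claim.* Suppose $B\subseteq U$ and, for some probability measure $q$, we have $\mathrm{KL}(q_x\|q)\le K$ for all $x\in B$. Then $B$ splits into at most $4\exp(2\cdot4^iK)$ parts whose images under $M$ have diameter at most $D_i$.

To prove it, let $E_x$ be the event that the mean of $4^i$ independent draws is within $D_i/4$ of $M(x)$. When the draws come from $q_x$, Chebyshev's inequality bounds the probability of its complement by
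$$
\frac{2\lambda}{4^i(D_i/4)^2}=\frac12 .
$$
Now use $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. When the draws come from $q$, the event $E_x$ has probability at least $\frac14\exp(-2\cdot4^iK)$. Images more than $D_i/2$ apart give disjoint events. A maximal separated family of images therefore has at most the stated size, and the closed balls of radius $D_i/2$ around its members cover $M(B)$. This proves the claim.

Taking $q=\mu$, $K=\lambda$ and $i=0$, any subset of $U$ splits into at most $4e^{2\lambda}$ parts with image diameter at most $D_0$.

Suppose next that $B\subseteq U$ has diameter at most $D_j$ and that $M(B)$ has diameter at most $D_i$. By (S2), the claim applies with $q=q_z$ for any $z\in B$ and with $K=D_iD_j$. Reducing the image diameter to $D_{i+1}$ therefore takes at most $4\exp(512\lambda2^{i-j})$ parts.

Apply the initial splitting, followed by this refinement for $i=0,\ldots,j$. The exponents form a geometric series. We find that the image of any subset of $U$ of diameter at most $D_j$ is a union of at most $4^{j+2}e^{1026\lambda}$ subsets of $U$ of diameter at most $D_{j+1}$.

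Start from the cover of $M(U)$ at diameter $D_0$ and iterate for $j=0,\ldots,J-2$. This covers $M^J(U)$ by at most $4^{J(J+1)/2}e^{1026\lambda J}$ sets of diameter at most $D_{J-1}$. ∎

### S3 Regular measures

Set $\rho=C_0\ell/n$, where $C_0$ is a sufficiently large absolute constant. Then $\rho\ge1/N$. We may assume $\rho\le1/100$, since otherwise Theorem 2 and (3.1) are trivial.

For positive semidefinite operators, call $\Sigma'$ *$\rho$-close to* $\Sigma$ if
$$
\bigl\|(\Sigma+s)^{-1/2}(\Sigma'-\Sigma)(\Sigma+s)^{-1/2}\bigr\|\le\sqrt{\rho/s}
\qquad\text{for all }s\in[\rho,1]. \tag{S4}
$$
This is a multiscale version of the regularized approximation used in kernel ridge regression (Alaoui and Mahoney, 2015). The left side is nonincreasing in $s$.

Define
$$
\psi(y)=\bigl(\varphi(y),\ \Phi(y)-\mu\Phi,\ 1\bigr),\qquad \Sigma_\nu=\int\psi\otimes\psi\,\mathrm d\nu,
$$
so that $|\psi|^2\le4$. A probability measure $\nu$ on the data is *$\rho$-regular* if $\Sigma_\nu$ is $\rho$-close to $\Sigma_\mu$. All these operators act on the span of the $\psi(y_i)$, which has dimension at most $N$.

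**Lemma S1.** *Each of the following holds with probability at least $1-N^{-3}$.*

*(a) The coreset $\mu^\star$ is $\rho/4$-regular.*

*(b) If $\mu_0$ is $\rho/4$-regular and $n\le L\le\infty$, the empirical measure $\widehat\nu$ of $L$ draws from the urn with initial measure $A\mu_0$ is $\rho$-regular.*

*(c) An average of $L\ge n$ i.i.d. positive semidefinite operators on $V$, each of norm at most one, is $\rho$-close to its expectation.*

*Proof.* Let $s$ run over a dyadic grid up to $1$, starting at $\rho/4$ in (a) and at $\rho$ in (b) and (c). Put $u=\sqrt{\rho/(8s)}\le1$. By monotonicity, a bound $u$ on the normalized error in (S4) at each grid point gives the bound $\sqrt{\rho/(4s)}$ at all intermediate values. The grid has $O(\log N)$ points.

(a) Let $W=(\Sigma_\mu+s)^{-1/2}$ and $B_y=W\psi(y)\otimes W\psi(y)$, so that $B_y^2\preceq(4/s)B_y$. In round $j=0,1,\ldots$, each active point has mass $\omega_j=2^j/N<1/n$. If $\nu$ is the current measure, the round changes $W\Sigma_\nu W$ by $\sum_i\epsilon_iH_i$, where $H_i=\omega_j(B_{a_i}-B_{b_i})$.

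As long as the accumulated normalized error is at most one, $\|W\Sigma_\nu W\|\le2$, and so
$$
\sum_iH_i^2\preceq\frac{8\omega_j}s\,W\Sigma_\nu W\preceq\frac{16\omega_j}s .
$$
Conditionally on earlier rounds, (F1) applied to the appended coordinates gives the hypothesis of (F2). Outside an event of probability $N^{-3}$, taken over all rounds and grid points, each such change has norm at most $C\sqrt{\ell\omega_j/s}$. These bounds sum to at most $C\sqrt{\ell/(ns)}\le u$, which also closes the induction on the accumulated error.

(b) Let $Y_j$ be the draws and let $\pi_j=(A\mu_0+\sum_{i\le j}\delta_{Y_i})/(A+j)$. We have $\pi_j-\pi_{j-1}=(\delta_{Y_j}-\pi_{j-1})/(A+j)$ and $\widehat\nu-\mu_0=(1+A/L)(\pi_L-\mu_0)$. Therefore
$$
\widehat\nu-\mu_0=\sum_{j\le L}c_j(\delta_{Y_j}-\pi_{j-1}),\qquad c_j=\frac{1+A/L}{A+j}. \tag{S5}
$$
Both $\max_jc_j$ and $\sum_jc_j^2$ are at most $1/A+1/L\le2/n$. These statements include $L=\infty$.

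Consider the martingale $X_j=(1+A/L)\,W(\Sigma_{\pi_j}-\Sigma_{\mu_0})W$. Its increments have norm at most $8/(ns)$ and conditional second moments at most $(4c_j^2/s)\,W\Sigma_{\pi_{j-1}}W$. Until $\|X_j\|$ reaches $u$, we have $\|W\Sigma_{\pi_j}W\|\le3$. The predictable quadratic variation up to that time is thus at most $24/(ns)$.

By (F3), the probability of reaching $u$ is at most $2Ne^{-c\rho n}=2Ne^{-cC_0\ell}$. Take a union bound over the grid and add the error of $\mu_0$. The total is at most $2\sqrt{\rho/(4s)}=\sqrt{\rho/s}$.

(c) Normalize as in (S4), with $\Sigma$ the expectation. The centered increments and their total variance have norm at most $1/(Ls)$. Apply (F3) as in (b). ∎

### S4 Connectivity is decided on a small set

From now on, set
$$
\lambda=\log\frac1{16\rho},\qquad U=\{f\ge16\rho\},\qquad \kappa=108\lambda\rho,\qquad J=\bigl\lceil\log_2(16N\sqrt\lambda)\bigr\rceil .
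$$
Then $1\le\lambda\le\ell$, $J\le C\ell$, and $J\kappa\le C\ell^3/n$.

**Lemma S2 (Quadratic stability).** *If $\nu$ is $\rho$-regular, then $f_\nu\le\kappa$ outside $U$. Moreover, for every $x\in\mathbb R^d$ and $t\in[0,1]$,*
$$
f_\nu\bigl((1-t)x+tM(x)\bigr)\ge f_\nu(x)-\kappa .
$$

*Proof.* Identify $\varphi(x)$ with $(\varphi(x),0,0)$. Then $f_\nu(x)=\langle\varphi(x),\Sigma_\nu\varphi(x)\rangle$.

If $x\notin U$, (S4) with $s=16\rho$ gives $|f_\nu(x)-f(x)|\le\frac14(f(x)+16\rho)$. Thus $f_\nu(x)\le24\rho\le\kappa$, and both assertions hold at $x$.

Let $x\in U$. Take $s=f(x)$ and $\eta=\sqrt{\rho/f(x)}\le1/4$. Suppressing the argument $x$, (S4) gives $|f_\nu-f|\le2\eta f\le f/2$. By (S1), for a unit vector $u$,
$$
\langle\partial_u\varphi,\Sigma_\mu\partial_u\varphi\rangle=\tfrac14\,f\;\mathbb E_{q_x}\langle u,Y-x\rangle^2\le\lambda f/2 .
$$
Using (S4) as a bound on a bilinear form,
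$$
|\partial_uf_\nu-\partial_uf|=2\bigl|\langle\partial_u\varphi,(\Sigma_\nu-\Sigma_\mu)\varphi\rangle\bigr|
\le2\eta\sqrt{(\lambda+1)f/2}\,\sqrt{2f}\le3\eta f\sqrt\lambda .
$$
Put $a=\nabla\log f$ and $b=\nabla\log f_\nu-a$. Since $|a|\le\sqrt{2\lambda}$,
$$
|b|\le\frac{|\nabla f_\nu-\nabla f|+|f_\nu-f|\,|a|}{f_\nu}\le12\eta\sqrt\lambda .
$$
By (S3),
$$
\log f_\nu(x+ta)-\log f_\nu(x)\ge t\bigl(|a|^2/2+\langle a,b\rangle\bigr)\ge-|b|^2/2 .
$$
The decrease in $f_\nu$ is therefore at most $f_\nu|b|^2/2\le\frac32f\cdot72\lambda\rho/f=\kappa$. ∎

Define the *skeleton* $\mathcal Z$ as the union of $M^J(U)$ and the polygonal paths
$$
x_r,\ M(x_r),\ \ldots,\ M^J(x_r)
$$
for those reference points that lie in $U$. It is a subset of $U$ and does not depend on the coreset.

Each segment has length at most $\sqrt{2\lambda}$. By Proposition 1, there is a finite set $\mathcal N$ that comes within $1/N$ of every point of $\mathcal Z$ and satisfies
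$$
\log(2|\mathcal N|)\le C\ell^2. \tag{S6}
$$
We take $\mathcal N$ nonempty. Let $m^{\mathcal Z}_g$ denote the merge height computed using only paths in $\mathcal Z$, with value zero when there is no such path.

**Lemma S3.** *If $\nu$ and $\nu'$ are $\rho$-regular, then*
$$
\mathsf D(f_\nu,f_{\nu'})\le\max_{x\in\mathcal N}|f_\nu(x)-f_{\nu'}(x)|+J\kappa+2/N .
$$

*Proof.* We show that, for each pair of reference points,
$$
m^{\mathcal Z}_{f_\nu}\le m_{f_\nu}\le m^{\mathcal Z}_{f_\nu}+J\kappa .
$$
The first inequality is immediate, and so is the second when $m_{f_\nu}\le\kappa$.

Otherwise, take a path $\gamma$ from $x_r$ to $x_{r'}$ on which $f_\nu\ge t>\kappa$. It lies in $U$ by Lemma S2. Follow the polygonal path from $x_r$ to $M^J(x_r)$, then $M^J\circ\gamma$, and then the polygonal path of $x_{r'}$ in reverse. This path lies in $\mathcal Z$, and Lemma S2 gives $f_\nu\ge t-J\kappa$ along it.

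The same inequalities hold for $\nu'$. Finally, the restricted merge heights of the two densities differ by at most $\sup_{\mathcal Z}|f_\nu-f_{\nu'}|$, and both densities are $1$-Lipschitz. ∎

### S5 Proof of Theorem 2

Fix $x$. Round $j$ changes the density at $x$ by
$$
\omega_j\Bigl\langle\sum_i\epsilon_i\bigl(\Phi(a_i)-\Phi(b_i)\bigr),\Phi(x)\Bigr\rangle .
$$
Applying (F1) conditionally in each round gives
$$
\mathbb E\,e^{\theta(f_{\mu^\star}(x)-f(x))}\le\exp\Bigl(60\theta^2\sum_j\omega_j^2\Bigr)\le e^{80\theta^2/n^2}.
$$
By (S6) and a union bound, with probability at least $1-N^{-3}$,
$$
\max_{x\in\mathcal N}|f_{\mu^\star}(x)-f(x)|\le C\ell/n. \tag{S7}
$$
Let $\mathcal G$ be the event that (S7) and Lemma S1(a) both hold. It has probability at least $1-1/N$. On $\mathcal G$, Lemma S3 proves the bound on merge distortion.

For persistent homology, put $\delta=J\kappa+\sup_{\mathcal Z}|f_{\mu^\star}-f|\le C\ell^3/n$. Let $(g,g')$ be either ordering of $(f,f_{\mu^\star})$. Then
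$$
g'(M^J(x))\ge g(x)-\delta\qquad\text{for all }x.
$$
For $x\in U$ this follows from Lemma S2 and $M^J(x)\in\mathcal Z$. For $x\notin U$ the right side is nonpositive.

Thus $M^J$ maps $\{g\ge t\}$ continuously into $\{g'\ge t-\delta\}$ for every $t$, compatibly with inclusions. The composite of the two maps is $M^{2J}$. By Lemma S2, moving along the mean-shift segments is a homotopy from the inclusion to $M^{2J}$ inside $\{g\ge t-2\delta\}$. The induced maps on homology therefore form a $\delta$-interleaving. ∎

### S6 Coupling the predictive fluctuations

**Lemma S4 (Square roots).** *If $\|\Sigma\|\le1$ and $\Sigma'$ is $r$-close to $\Sigma$ with $r\le1/4$, then*
$$
\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le C\sqrt r\log(1/r).
$$
*If $\nu$ is $\rho$-regular, then $\|\Gamma_\nu^{1/2}-\Gamma^{1/2}\|\le C\ell\sqrt\rho$.*

*Proof.* We use the identity
$$
\Sigma'^{1/2}-\Sigma^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\bigl[(\Sigma+s)^{-1}-(\Sigma'+s)^{-1}\bigr]\,\mathrm ds .
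$$
For $s\le4r$, the bracket has norm at most $1/s$. For $4r\le s\le1$, (S4) places $\Sigma'+s$ between $(1\pm\sqrt{r/s})(\Sigma+s)$, so the norm is at most $2\sqrt r\,s^{-3/2}$. For $s\ge1$, it is at most $\|\Sigma'-\Sigma\|/s^2\le2\sqrt r/s^2$. Integration proves the first statement.

For the second, let $s\in[\rho,1]$, $\eta=\sqrt{\rho/s}$ and $\theta\in V$. Put $a(y)=\langle\theta,\Phi(y)-\mu\Phi\rangle$ and $Q=\langle\theta,(\Gamma+s)\theta\rangle$. Applied to the last two components of $\psi$, (S4) gives
$$
|\nu(a^2)-\mu(a^2)|\le\eta Q,\qquad|\nu(a)|\le\eta\sqrt{2Q}.
$$
The variances of $a$ under $\nu$ and $\mu$ thus differ by at most $3\eta Q$. Hence $\Gamma_\nu$ is $9\rho$-close to $\Gamma$, and the first statement applies. ∎

For $v\in V$, write $\|v\|_{\mathcal N}=\max_{x\in\mathcal N}|\langle v,\Phi(x)\rangle|$. The next proof adapts the martingale-embedding approach of Eldan et al. (2020). We embed through Wright–Fisher diffusions and compare diffusion coefficients in operator norm, so that no power of the dimension appears.

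**Lemma S5 (Gaussian coupling).** *In the setting of Lemma S1(b), $\widehat\nu$ can be coupled with a centered Gaussian vector $G$ of covariance $(1/A+1/L)\Gamma$ so that*
$$
\mathbb E\,\|(\widehat\nu-\mu_0)\Phi-G\|_{\mathcal N}\le C\ell^3/n .
$$

The law of $G$ does not depend on $\mu_0$.

*Proof.* We begin with a maximal inequality. Let $B$ be a standard Brownian motion on $V$, let $K_t$ be a predictable operator process, and suppose $Q=\int\|K_t\|^2\mathrm dt$ is integrable. Summing exponential supermartingales over $x\in\mathcal N$ and both signs gives
$$
\mathbb E\exp\Bigl(\theta\Bigl\|\int K_t\,\mathrm dB_t\Bigr\|_{\mathcal N}-\theta^2Q/2\Bigr)\le2|\mathcal N| .
$$
Jensen's inequality, optimization over $\theta>0$, and (S6) yield
$$
\mathbb E\Bigl\|\int K_t\,\mathrm dB_t\Bigr\|_{\mathcal N}\le C\ell\sqrt{\mathbb EQ}. \tag{S8}
$$
We also use the standard representation of a continuous martingale with quadratic variation $\int H_t\,\mathrm dt$ as $\int H_t^{1/2}\mathrm dB_t$, on an enlarged probability space.

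The urn can be generated by drawing $P\sim\mathrm{Dirichlet}(A\mu_0)$ and then sampling $L$ times independently from $P$. By Lemma S1(b) with $L=\infty$ and Lemma S4,
$$
\mathbb E\,\|\Gamma_P^{1/2}-\Gamma^{1/2}\|^2\le C\rho\ell^2. \tag{S9}
$$
The exceptional event contributes at most $CN^{-3}\le C\rho$.

*Step 1: the Dirichlet draw.* Run the diffusion (F4) on the support of $\mu_0$, with $\theta=A$ and $w=\mu_0$, started from stationarity. The process $X_t=(p_t-\mu_0)\Phi$ satisfies
$$
\mathrm dX_t=-\tfrac A2X_t\,\mathrm dt+\Gamma_{p_t}^{1/2}\,\mathrm dB_t .
$$
Let $Z_t$ solve the same equation with $\Gamma^{1/2}$ in place of $\Gamma_{p_t}^{1/2}$, driven by the same $B$. Start it independently from its stationary law, the centered Gaussian with covariance $\Gamma/A$. Then
$$
X_T-Z_T=e^{-AT/2}(X_0-Z_0)+\int_0^Te^{-A(T-t)/2}\bigl(\Gamma_{p_t}^{1/2}-\Gamma^{1/2}\bigr)\mathrm dB_t .
$$
Take $T$ large, and set $P=p_T$ and $G_1=Z_T$. Stationarity, (S8) and (S9) give
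$$
\mathbb E\,\|(P-\mu_0)\Phi-G_1\|_{\mathcal N}\le C\ell^2\sqrt{\rho/A}\le C\ell^3/n .
$$
This proves the lemma when $L=\infty$.

*Step 2: the finite trajectory.* Given $(P,G_1)$, run $L$ independent diffusions $p^1_t,\ldots,p^L_t$ with $\theta=0$, each started at $P$. Each is a bounded martingale. The generator multiplies both $p_i(1-p_i)$ and $\Gamma_p$ by $-1$. It follows that $p^j_t$ converges to a vertex $\delta_{Y_j}$ with $Y_j\sim P$, and that $\mathbb E[\Gamma_{p^j_t}\mid P]=e^{-t}\Gamma_P$.

Put $H_t=L^{-1}\sum_j\Gamma_{p^j_t}$. For a Brownian motion $B'$,
$$
(\widehat\nu-P)\Phi=L^{-1/2}\int_0^\infty H_t^{1/2}\,\mathrm dB'_t .
$$
Define
$$
G_2=L^{-1/2}\int_0^\infty e^{-t/2}\,\Gamma^{1/2}\,\mathrm dB'_t .
$$
Conditionally on $(P,G_1)$, this vector is centered Gaussian with covariance $\Gamma/L$. It is therefore independent of $G_1$.

For fixed $t$, apply Lemma S1(c) to $H_t$ conditionally on $P$. Together with Lemma S4 and (S9), this gives the first bound in
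$$
\mathbb E\,\|H_t^{1/2}-e^{-t/2}\Gamma^{1/2}\|^2\le\min\{C\rho\ell^2,\ 4e^{-t}\}.
$$
The second follows from $\mathbb E\operatorname{tr}H_t\le e^{-t}$. Splitting at $t=\log N$, the integral over $t$ is at most $C\rho\ell^3$. By (S8),
$$
\mathbb E\,\|(\widehat\nu-P)\Phi-G_2\|_{\mathcal N}\le C\ell\sqrt{\rho\ell^3/L}\le C\ell^3/n .
$$
Take $G=G_1+G_2$. ∎

### S7 Proof of Theorem 3

Fix a coreset in the event $\mathcal G$ of Section S5.

We first remove the base measure. In either urn, mark the draws that descend from the component $\alpha F$. Their expected proportion is $\alpha/A\le1/n$. Changing $F$ only relocates the marked draws, so it changes the density by at most their proportion in uniform norm. We may therefore replace $F$ by $\mu$ in the full-data urn and by $\mu^\star$ in the coreset urn, at a total cost of $2/n$ in (3.1).

The initial measures are now $A\mu$ and $A\mu^\star$. Let $\widehat\nu$ and $\widehat\nu^\star$ be the resulting empirical measures. Lemma S5 couples each with a vector of the same Gaussian law. Glue the two couplings along that vector. Then (S7) gives
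$$
\mathbb E\max_{x\in\mathcal N}|f_{\widehat\nu}(x)-f_{\widehat\nu^\star}(x)|\le C\ell^3/n .
$$
By Lemma S1(b), both measures are $\rho$-regular except with probability $2N^{-3}$. Lemma S3 and the bound $\mathsf D\le1$ prove (3.1).

Under this coupling, write $D=\mathsf D(\widehat f_N,\widehat f_\star)$, and let $S(\tau)$ and $S'(\tau)$ be the two partitions. Both $S(\tau+D)$ and $S'(\tau+D)$ refine $S(\tau)\wedge S'(\tau)$. Hence
$$
\mathrm{VoI}(S(\tau),S'(\tau))\le\bigl[H(S(\tau+D))-H(S(\tau))\bigr]+\bigl[H(S'(\tau+D))-H(S'(\tau))\bigr].
$$
Each entropy is nondecreasing in $\tau$ and lies in $[0,\log R]$. Each bracket therefore integrates to at most $D\log R$. Taking expectations proves (3.2).

If $D\le\delta$, then $S(\tau+\delta)$ refines $S(\tau)\wedge S'(\tau)$, while $S(\tau)$ and $S'(\tau)$ both refine $S(\tau-\delta)$. Their variation of information is then at most $2[H(S(\tau+\delta))-H(S(\tau-\delta))]$. In all cases it is at most $\log R$. Markov's inequality for $D$ proves (3.3). ∎

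### S8 Proofs of the lower bounds

Suppose the reference set lists each of $m$ sites twice. A reference index is then a singleton exactly when its density is below the threshold. If $B_r$ and $B'_r$ are the blocks of index $r$ in two partitions, their variation of information is the average over $r$ of
$$
\log\frac{|B_r|\,|B'_r|}{|B_r\cap B'_r|^2}.
$$
Each term is nonnegative, and is at least $\log2$ when exactly one block is a singleton. Thus, for any random competitor $g$,
$$
J_W(\tau)\ge\frac{\log2}m\sum_{\text{sites }x}\bigl|\Pr\{\widehat f_N(x)\ge\tau\}-\Pr\{g(x)\ge\tau\}\bigr|. \tag{S10}
$$

*Proof of Theorem 4.* Given a probability vector $w$ on the sites, choose data on the sites with $\|\mu-w\|_1\le m/N$. The martingale decomposition (S5), which holds for any initial measure of mass $A$, gives
$$
\mathbb E|\widehat f_N(x)-f_w(x)|\le(1/N+1/L)^{1/2}+(m+1)/N .
$$
In both constructions $m=O_\gamma(n^{1+\gamma})$, so this is $o(n^{-1-\gamma})$.

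Let $[\cdot]$ denote truncation to an interval $I$, and put
$$
\Delta(g)=\frac1m\sum_x\bigl|[g(x)]-[f_w(x)]\bigr|.
$$
Integrating (S10) over $I$ gives
$$
\int_IJ_W(\tau)\,\mathrm d\tau\ge(\log2)\,\mathbb E\Delta(g)-o(n^{-1-\gamma}),
$$
uniformly over competitors. A competitor has at most $2n$ atoms with probability at least $1/2$. It therefore suffices to bound $\Delta(g)$ below for every mixture with at most $2n$ atoms.

*Statement 1.* Take $I=[0,1]$, and let $w$ be uniform on $m=4n$ equally spaced sites on the line. Choose the spacing so that the kernel is at most $1/(8n)$ at half that distance. At least $2n$ sites have no atom of $g$ closer than half the spacing. At those sites $g\le1/(8n)$, while $f_w\ge1/(4n)$. Hence $\Delta(g)\ge1/(16n)$.

*Statement 2.* Take $I=[1/3,1/2]$. Fix an integer $q\ge3$ with $q/(q-2)\le1+\gamma$, and put
$$
D=2\lceil n^{1/(q-2)}\rceil,\qquad m=D^q,\qquad b=e^{-1/q}.
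$$
Then $nD^2\le m=O_\gamma(n^{1+\gamma})$. The sites are the unit vectors $q^{-1/2}(e_{i_1},\ldots,e_{i_q})\in\mathbb R^{qD}$. Their kernel matrix is
$$
\mathbf K=\bigl((1-b)\mathbf I+b\mathbf 1\mathbf 1^\top\bigr)^{\otimes q}.
$$
The inverse of each factor is $(1-b)^{-1}\bigl(\mathbf I-b\mathbf 1\mathbf 1^\top/(1-b+bD)\bigr)$. Therefore $\|\mathbf K^{-1}\|_{\infty\to\infty}\le(2/(1-b))^q$.

Put $\delta=((1-b)/2)^q/m$. For each $\sigma\in\{\pm1\}^m$ with zero sum, let
$$
w=m^{-1}\mathbf 1+\delta\,\mathbf K^{-1}\sigma .
$$
This vector is nonnegative. It sums to one because $\mathbf 1$ is an eigenvector of $\mathbf K$. At the sites,
$$
f_w=\tau_0+\delta\sigma,\qquad\tau_0=\bigl(b+(1-b)/D\bigr)^q .
$$
Since $\tau_0\to e^{-1}$, these values lie in $I$ for large $n$. There are at least $2^m/(m+1)$ choices of $\sigma$.

Suppose that for every $\sigma$ some mixture $g$ with at most $2n$ atoms had $\Delta(g)\le\delta/20$. Move each atom of norm greater than $m$ radially to norm $m$. Then round all coordinates and weights to multiples of $m^{-3}$. The values at the sites change by $o(\delta)$, so the rounded function $\tilde g$ has $\Delta(\tilde g)\le\delta/10$. The number of possible rounded functions is at most
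$$
(3m^4)^{2n(qD+1)}=2^{o(m)},
$$
because $m\ge nD^2$ and $\log m=q\log D$.

The sign of $\tilde g-\tau_0$ disagrees with $\sigma$ at no more than $m/10$ sites. Each rounded function therefore accounts for at most $2^{m/2}$ sign vectors, which is a contradiction for large $n$. Hence, for some $\sigma$, every such $g$ has $\Delta(g)>\delta/20\ge c_\gamma n^{-1-\gamma}$. ∎

*Proof of Proposition 5.* Let $S$ index the support of $\mu^\star$, and put $x=|S|^{-1/2}\sum_{i\in S}e_i$. Then
$$
f_{\mu^\star}(x)-f_\mu(x)=e^{-1}\Bigl(1-\frac{|S|}N\Bigr)\bigl(e^{1/\sqrt{|S|}}-1\bigr)\ge\frac1{4\sqrt n}.
$$

If a trajectory contains $c_i$ copies of $e_i$, its density at $e_i$ is $e^{-1}+(1-e^{-1})c_i/N$. It reaches the stated threshold exactly when $c_i\ge1$. Under the full-data urn, this has probability $1-(N-1)/(2N-1)>1/2$. Under the coreset urn, it is impossible at the $3N/4$ or more sites outside $S$. Apply (S10). ∎
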